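# SHARP RESIDUAL BOUNDS FOR NEWTON-LIKE METHODS WITH A NON-LIPSCHITZ TERM IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

We study equations $F(x)+Q(x)=0$ in Hilbert space under Kantorovich-type conditions, where $F$ is differentiable and $Q$ only has a modulus of continuity $w$. A Newton-like method with averaging brings the residual below any number exceeding an explicit quantity $\rho$, in a number of steps independent of the dimension. As a dimension-free bound, $\rho$ is exact for moduli of Bernstein type, which include the Hölder moduli, and is best possible up to an absolute factor for all concave moduli. The extremal operator also yields a $\sqrt{66}$-Lipschitz retraction of the infinite-dimensional Hilbert ball onto its sphere.

## 1. INTRODUCTION

Let $E_1$ be a real Hilbert space and $E_2$ a Banach space, and let $F$ and $Q$ map a set $E_3\subset E_1$ into $E_2$. When $F$ is differentiable and $Q$ is not, the equation

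$$F(x)+Q(x)=0 \tag{1}$$

is usually treated by the Newton-like iteration

$$z_{n+1}=z_n-A(z_n)^{-1}\big(F(z_n)+Q(z_n)\big),\qquad z_0=x_0, \tag{2}$$

where $A(x)\in L(E_1,E_2)$ approximates $F'(x)$. Write $A_0=A(x_0)$ and suppose that

$$\|A_0^{-1}(Q(x)-Q(y))\|\le w(\|x-y\|),\qquad x\ne y. \tag{3}$$

For a sufficiently small Lipschitz modulus, the convergence of (2) is classical; see Zabrejko and Nguen [17] and Chen and Yamamoto [4]. Argyros [1], seeking sharp error bounds under weak smoothness, closes his paper by proposing (2) for an arbitrary nondecreasing $w$ with $w(0)=0$. In that generality (1) may have no solution. The question is then how small the residual

$$\operatorname{res}(x)=\|A_0^{-1}(F(x)+Q(x))\|$$

can be made, and by which method.

For $F=A=I$ this is a form of the minimal displacement problem, which Goebel [6] introduced for Lipschitz maps (see also [10]). Kirk [9] considered $w(t)=Lt^p$, and Phu and Truong [14] considered $w(t)=\varepsilon+kt$. Here (2) gives the bounds $L^{1/(1-p)}$ and $\varepsilon/(1-k)$. Barroso [3] constructed Hölder maps without fixed points. Optimal iterations are known for contractions and nonexpansive maps [13, 7], and Diakonikolas [5] treated mildly expansive maps. We know of no earlier exact bound in infinite-dimensional Hilbert space for any $p\in(0,1)$.

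We replace $Q(z_n)$ in (2) by an average of past values which does not depend on $w$. For $F=A=I$, the residual level this method approaches is given by

$$\rho^2=\frac12\int_0^1\sup_{t>0}\Big\{w(t)^2-\frac{t^2}{\mu^2}\Big\}\,d\mu .$$

For a class of moduli containing both examples above, we construct an equation whose residual is at least $\rho$ at every point. In $\mathbb R^d$, the same barrier holds for every deterministic method using at most $d/2-1$ values of $Q$.

Several tools are borrowed. Averaging goes back to Mann [11], and our Fourier argument is in the spirit of Zames and Falb [18]. The extremal operator combines Schoenberg's embeddings [15] with a shift, as in Kakutani [8]; its layered structure was suggested by Subag [16]. The passage to $\mathbb R^d$ is the rotation argument of Nemirovsky and Yudin [12].

## 2. CONVERGENCE AND SHARPNESS RESULTS

A *modulus* is a nondecreasing function $w:(0,\infty)\to[0,\infty)$. We allow $w(0+)>0$. A modulus is of *Bernstein type* if $w(\sqrt s)^2$ is a Bernstein function, that is, a function of the form

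$$\varepsilon^2+\ell s+\int_{(0,\infty)}(1-e^{-\lambda s})\,d\tau(\lambda),\qquad s>0, \tag{4}$$

with $\varepsilon,\ell\ge0$ and $\tau$ a positive measure. The powers $s^p$, $0\le p\le1$, have this form. Hence every finite sum $w(t)=\sum L_it^{p_i}$ with $L_i\ge0$ and $0\le p_i\le1$ is of Bernstein type.

Fix numbers $\alpha,r>0$ and $a,b\ge0$ with $a+b<1$, and an integer $M\ge2$. Define

$$\gamma=1-a-b,\qquad R=\alpha+w(r),\qquad \delta=\frac{2R}{\gamma M},\qquad N=2^M,$$

$$c(\mu)=\frac12\sup_{t>0}\Big\{w(t)^2-\frac{(1-a)^2t^2}{\mu^2}\Big\},\qquad \rho=\Big(\int_0^1c(\mu)\,d\mu\Big)^{1/2}. \tag{5}$$

The function $c$ is nonnegative and nondecreasing. Define $z_0,\dots,z_{N-1}$ by $z_0=x_0$ and

$$z_{n+1}=z_n-A(z_n)^{-1}\Big(F(z_n)+\frac1M\sum_{j=1}^M2^{-j}\sum_{m=0}^{2^j-1}Q_{n-m}\Big), \tag{6}$$

where $Q_i=Q(z_i)$ for $i\ge0$ and $Q_i=-F(x_0)$ for $i<0$. Each step uses one new value of $F$, $Q$ and $A$. The letter $C$ denotes absolute constants.

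**THEOREM.** *Let $E_1$ be a real Hilbert space and $w$ a modulus. Assume:*

(i) *$A_0$ is invertible and $\operatorname{res}(x_0)\le\alpha$.*

(ii) *The closed ball $U=U(x_0,r)$ lies in $E_3$, $F$ is Fréchet differentiable on $U$, and for all $x,y\in U$*
$$\|A_0^{-1}(F'(y)-A(x))\|\le a,\qquad \|A_0^{-1}(A(x)-A_0)\|\le b .$$

(iii) *Condition (3) holds on $U$.*

(iv) *$R+\delta\le(1-a)r$.*

*Then:*

(1) *The iterates (6) are well defined and remain in $U$.*

(2) *They satisfy*
$$\frac1N\sum_{n=0}^{N-1}\operatorname{res}(z_n)^2\le\rho^2+\frac{CR^2}{\gamma^2}\,\frac{\log M}{M}. \tag{7}$$
*Consequently $\inf_U\operatorname{res}\le\min\{\alpha,\rho\}$.*

(3) *If $w$ is of Bernstein type, the bound $\min\{\alpha,\rho\}$ is sharp. More precisely, let $0<\sigma<\alpha$ and $\sigma\le\rho$. On every infinite-dimensional real Hilbert space $H$ there is an operator $Q$ such that (i)–(iv) hold with $F=(1-a)I$, $A=I$, $x_0=0$, and $\operatorname{res}(x)\ge\sigma$ for all $x\in H$.*

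(4) *If $w$ is concave, such an operator exists whenever $0<\sigma<\alpha$ and $\sigma\le\rho/68$.*

(5) *Let $w$ and $\sigma$ be as in part (3) or part (4). Consider any deterministic method in $\mathbb R^d$ which evaluates $Q$ at no more than $d/2-1$ adaptively chosen points and then returns a point $\hat x$. There is an equation satisfying (i)–(iv), with $F=(1-a)I$, $A=I$, $x_0=0$, for which $\operatorname{res}(\hat x)\ge\sigma$.*

PROOF: **Part (1).** Put $f(x)=A_0^{-1}(F(x)-F(x_0))$. By (ii), the mean value inequality and Banach's lemma,

$$\|f(x)-f(y)\|\ge(1-a)\|x-y\|,\qquad \|A(x)^{-1}A_0\|\le\frac1{1-b}\qquad(x,y\in U). \tag{8}$$

Let $q_n=A_0^{-1}(Q(z_n)+F(x_0))$ for $0\le n<N$, and $q_n=0$ for all other integers $n$. Set

$$u_n=\frac1M\sum_{j=1}^M2^{-j}\sum_{m=1}^{2^j}q_{n-m},\qquad e_n=f(z_n)+u_n .$$

Then (6) reads $z_{n+1}=z_n-A(z_n)^{-1}A_0(f(z_n)+u_{n+1})$.

We show by induction that $z_n\in U$ and $\|e_n\|\le a\delta$. This is clear for $n=0$. Suppose it holds up to $n$. Then $\|q_i\|\le R$ for $i\le n$, so $\|u_n\|\le R$ and

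$$\|u_{n+1}-u_n\|=\frac1M\Big\|\sum_{j=1}^M2^{-j}(q_n-q_{n-2^j})\Big\|\le\frac{2R}M=\gamma\delta .$$

Hence $\|z_{n+1}-z_n\|\le(a\delta+\gamma\delta)/(1-b)=\delta$. By (8) and (iv),

$$(1-a)\|z_{n+1}-x_0\|\le\|f(z_n)\|+(1-a)\delta\le R+\delta\le(1-a)r,$$

so $z_{n+1}\in U$. Finally,
$$e_{n+1}=f(z_{n+1})-f(z_n)-A_0^{-1}A(z_n)(z_{n+1}-z_n),$$
which has norm at most $a\delta$ by (ii).

**Part (2).** We apply (3) with the parameter $\mu=j/M$ to iterates at most $2^j$ steps apart. Let $c^*=\min\{c,2R^2\}$. By (3), (5) and (8), for $0\le n,n'<N$ and $0<\mu\le1$,

$$\|q_n-q_{n'}\|^2\le2c^*(\mu)+\mu^{-2}\|f(z_n)-f(z_{n'})\|^2 .$$

Let $1\le j\le M$ and $1\le m\le2^j$. Comparing the averaging windows gives

$$\|u_n-u_{n-m}\|\le\frac{2R}M\sum_{i=1}^M\min\{1,2^{j-i}\}\le2j\delta .$$

Since $\|e_i\|\le\delta$, it follows that for $m\le n<N$

$$\|f(z_n)-f(z_{n-m})\|^2\le\|u_n-u_{n-m}\|^2+12j\delta^2 .$$

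For these $n$ we therefore have

$$\|q_n-q_{n-m}\|^2-\frac{M^2}{j^2}\|u_n-u_{n-m}\|^2\le2c^*\Big(\frac jM\Big)+\frac{48R^2}{\gamma^2j}. \tag{9}$$

There are at most $2m$ integers $n$ for which exactly one of $n$, $n-m$ lies in $[0,N)$. For them the left side of (9) is at most $R^2$. If neither index lies in $[0,N)$, it is nonpositive.

Working in the complexification of $E_1$, define for $|\theta|\le\pi$

$$d\nu=\frac1{2\pi N}\Big\|\sum_nq_ne^{in\theta}\Big\|^2d\theta,\qquad g_j=2^{-j}\sum_{m=1}^{2^j}e^{im\theta},\qquad g=\frac1M\sum_{j=1}^Mg_j .$$

The measure $\nu$ has mass at most $R^2$, and $\sum u_ne^{in\theta}=g\sum q_ne^{in\theta}$. Sum the left side of (9) over all integers $n$ and divide by $2N$. Parseval's identity gives

$$\int(1-\cos m\theta)\Big(1-\frac{M^2|g|^2}{j^2}\Big)d\nu\le c^*\Big(\frac jM\Big)+\frac{24R^2}{\gamma^2j}+2^{j-M}R^2 .$$

Now average over $1\le m\le2^j$, and then over $j$. By monotonicity, $M^{-1}\sum_jc^*(j/M)\le\rho^2+2R^2/M$. Thus

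$$\int\Lambda\,d\nu\le\rho^2+\frac{CR^2}{\gamma^2}\frac{\log M}M,\qquad\text{where}\quad \Lambda=\frac1M\sum_{j=1}^M(1-\operatorname{Re}g_j)\Big(1-\frac{M^2|g|^2}{j^2}\Big). \tag{10}$$

We claim that

$$|1-g|^2\le\Lambda+C/M\qquad\text{for all }\theta. \tag{11}$$

Let $l$ be the number of $j\in\{1,\dots,M\}$ with $2^j|\theta|\le1$. Then

$$|g_j-1|\le2^j|\theta|\le2^{j-l}\quad(j\le l),\qquad |g_j|\le\frac{\pi}{2^j|\theta|}\le2\pi\,2^{l-j}\quad(j>l).$$

It follows that $|Mg-l|\le9$, and so $M|g|/j\le10+|j-l|$. In the sum defining $M\Lambda$, replace $1-\operatorname{Re}g_j$ by $0$ for $j\le l$ and by $1$ for $j>l$. The total error is at most $2\pi\sum_{i\in\mathbb Z}2^{-|i|}(10+|i|)^2$. Therefore

$$M\Lambda\ge M-l-(l+9)^2\sum_{j=l+1}^Mj^{-2}-C .$$

We have $(l+9)^2\le l^2+81(l+1)$, and

$$l^2\sum_{j=l+1}^Mj^{-2}\le l-\frac{l^2}M,\qquad (l+1)\sum_{j>l}j^{-2}\le2 .$$

Hence $\Lambda\ge(1-l/M)^2-C/M$. Since $|1-g|\le1-l/M+9/M$, this proves (11).

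By Parseval's identity again,
$$\frac1N\sum_{n=0}^{N-1}\|q_n-u_n\|^2\le\int|1-g|^2\,d\nu .$$
Also
$$\operatorname{res}(z_n)^2=\|q_n-u_n+e_n\|^2\le\|q_n-u_n\|^2+4R\delta+\delta^2 .$$
Together with (10) and (11), these give (7). Condition (iv) persists when $M$ increases, so letting $M\to\infty$ gives the bound on the infimum.

**Part (3).** We begin with a reduction which also serves for part (4). Put

$$\omega(t)=w\Big(\frac t{1-a}\Big),\qquad \varphi(s)=\omega(\sqrt s)^2,\qquad h(s)=\tfrac12\varphi(2s),\qquad t_1=(1-a)r .$$

In both parts $\omega(t)/t$ is nonincreasing, and $\omega(t_1)<t_1$ by (iv). So $h(s)<s$ for $s\ge t_1^2$, and

$$c(\mu)=\sup_{0<s\le t_1^2}\{h(s)-s/\mu^2\}\qquad(0<\mu\le1). \tag{12}$$

In particular $\rho$ is finite.

It suffices to find $T:H\to H$ with modulus $\omega$ and $\inf_x\|x-Tx\|\ge\sigma$. Indeed, for $0<\eta\le1$ the map $\eta T(x/\eta)$ also has modulus $\omega$, so we can make the infimum equal to $\sigma$. Since $\sigma<\alpha$, we can then move the origin so that $\|T0\|\le\alpha$. The operator $Q(x)=-T((1-a)x)$ has the required properties.

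Now let $\varphi$ have the form (4). We construct $T$ with $\|x-Tx\|\ge\rho$ everywhere. Suppose first that $\varepsilon=0$.

*The embedding.* For a closed subspace $Y\subset H$, let

$$\mathcal F(Y)=\bigoplus_{m\ge0}Y^{\otimes m},\qquad \mathcal G(Y)=Y\oplus L^2(\tau;\mathcal F(Y)),$$

with Hilbert sums and tensor products, and $Y^{\otimes0}=\mathbb R$. These are closed subspaces of $\mathcal F(H)$ and $\mathcal G(H)$. Define

$$\Gamma(x)=e^{-\|x\|^2/2}\bigoplus_{m\ge0}\frac{x^{\otimes m}}{\sqrt{m!}} .$$

The projection of $x^{\otimes m}$ on $Y^{\otimes m}$ is the $m$th tensor power of the projection of $x$ on $Y$. Summing exponential series, we get

$$\langle\Gamma(x),\Gamma(y)\rangle=e^{-\|x-y\|^2/2},\qquad \operatorname{dist}(\Gamma(x),\mathcal F(Y))^2=1-e^{-\operatorname{dist}(x,Y)^2}. \tag{13}$$

Define $\Phi:H\to\mathcal G(H)$ by

$$\Phi(x)=\sqrt\ell\,x\ \oplus\ \Big(\lambda\mapsto2^{-1/2}\big(\Gamma(\sqrt{2\lambda}\,x)-\Gamma(0)\big)\Big).$$

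Set $\varphi(0)=h(0)=0$. Since $\Gamma(0)\in\mathcal F(Y)$, formulas (4) and (13) give

$$\|\Phi(x)-\Phi(y)\|^2=\varphi(\|x-y\|^2),\qquad \operatorname{dist}(\Phi(x),\mathcal G(Y))^2=h\big(\operatorname{dist}(x,Y)^2\big). \tag{14}$$

*The shift.* Write $H=\bigoplus_{m\ge1}X_m$, where each $X_m$ has the same Hilbert dimension as $H$. Let $H_0=\{0\}$ and $H_n=X_1\oplus\dots\oplus X_n$. The space $\mathcal G(H)$ has the same dimension as $H$, and the increasing union of the $\mathcal G(H_n)$ is dense in it. So there is a linear isometry $J:\mathcal G(H)\to H$ with

$$J\,\mathcal G(H_0)\subset X_1,\qquad J\big(\mathcal G(H_n)\ominus\mathcal G(H_{n-1})\big)\subset X_{n+1}\quad(n\ge1).$$

Choose $\xi\in X_1$ with $\|\xi\|=\rho+2t_1$, and put $Tx=\xi+J\Phi(x)$. By (14), $\|Tx-Ty\|=\omega(\|x-y\|)$ for $x\neq y$, and

$$\operatorname{dist}(Tx,H_{n+1})^2=h(s_n),\qquad\text{where } s_n=\operatorname{dist}(x,H_n)^2,\quad n\ge0. \tag{15}$$

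*The displacement.* If $\|x\|\le t_1$, then $\|\Phi(x)\|\le t_1$, and so $\|x-Tx\|\ge\rho$.

Let $\|x\|>t_1$. Denote by $x_m$ and $y_m$ the components of $x$ and $Tx$ in $X_m$. Direct integration shows that

$$\int_0^1\big(v^2-u^2/\mu^2\big)^+d\mu=\big((v-u)^+\big)^2\qquad(u,v\ge0).$$

Hence

$$\|x-Tx\|^2\ge\int_0^1\sum_{m\ge1}\big(\|y_m\|^2-\|x_m\|^2/\mu^2\big)^+d\mu . \tag{16}$$

Let $0<s\le s_0=\|x\|^2$. As $s_n$ decreases to $0$, there is $n\ge0$ with $s_{n+1}<s\le s_n$. Keep only the terms with $m\ge n+2$ and use (15). The integrand in (16) is then seen to be at least

$$h(s_n)-s_{n+1}/\mu^2\ge h(s)-s/\mu^2 . \tag{17}$$

Since $s_0>t_1^2$, (12) shows that the integrand is at least $c(\mu)$. Thus $\|x-Tx\|\ge\rho$.

*The case $\varepsilon>0$.* Let $T_0$ be the map just constructed for $\varphi-\varepsilon^2$. It satisfies $\|x-T_0x\|^2\ge\rho^2-\varepsilon^2/2$. Let $(\mathbf e_i)$ be the standard basis of $\ell^2$. For $v\in\ell^2$, let $i(v)$ be the least $i$ with $\sqrt2\,\varepsilon v_i\le\|v\|^2$; it exists because $v_i\to0$. On $H\oplus\ell^2\cong H$ define

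$$T(x,v)=\big(T_0x,\ 2^{-1/2}\varepsilon\,\mathbf e_{i(v)}\big).$$

The second component adds at most $\varepsilon^2$ to the squared distance between two images. It adds at least $\varepsilon^2/2$ to the squared displacement. So $T$ has modulus $\omega$ and displacement at least $\rho$.

**Part (4).** We compare $\omega$ with a modulus of Bernstein type. Since $\rho>0$, we have $\omega(t)>t$ for some $t$. After rescaling we may therefore assume $\omega(1)=1$.

Put $D(s)=\varphi(s)-s$. Then $0\le D\le1$ on $(0,1]$ and $D\le0$ on $[1,\infty)$. Let $\bar D$ be the least nondecreasing concave majorant of $D$. It equals $\beta=\sup D\in(0,1]$ on $[1,\infty)$.

Fix $s'\le1/4$. For $s\ge s'$ we have $D(s)\le(s/s')D(s')$. For $s\le s'$ we have $D(s)\le2D(s')$. To see this, write $D(t^2)=(\omega(t)-t)(\omega(t)+t)$: the first factor is concave and vanishes at $1$, and the second increases. So $s\mapsto(2+s/s')D(s')$ majorises $D$, and

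$$\bar D\le3D\quad\text{on }(0,1/4].$$

Being bounded, concave and nondecreasing, $\bar D$ can be written as $\bar D(0+)+\int\min\{1,\lambda s\}\,d\tau(\lambda)$ with a finite positive measure $\tau$. Replacing $\min\{1,\lambda s\}$ by $1-e^{-\lambda s}$ gives a Bernstein function $B$ with $\bar D/2\le B\le\bar D$. Then

$$\varphi_0(s)=s+\frac{B(32s)-8\beta s}{96}$$

is also a Bernstein function. It has the following properties:

- $\varphi_0\le\varphi$ on $(0,1/4]$, because there $B(32s)\le32\bar D(s)\le96D(s)$.
- $\varphi_0(1/4)<1/4$, because $B\le\beta$.
- $\varphi_0(s/32)-s/32\ge D(s)/384$ for $s\le1$, because there $\beta s\le\bar D(s)$.

Let $D^*(\lambda)=\sup_{s>0}\{D(s)-\lambda s\}$. The substitution $\mu=(1+\lambda)^{-1/2}$ gives

$$\rho^2=\frac14\int_0^\infty D^*(\lambda)(1+\lambda)^{-3/2}d\lambda .$$

Let $D_0^*$ and $\rho_0$ be the corresponding quantities for $\varphi_0$. The third property gives $D_0^*(\lambda)\ge D^*(12\lambda)/384$. Hence $\rho_0^2\ge\rho^2/(12\cdot384)\ge(\rho/68)^2$.

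By the construction in part (3), there is a map $T_0$ with modulus $\omega_0(t)=\varphi_0(t^2)^{1/2}$ and displacement at least $\rho_0$. By the second property, $\omega_0(t)\le\kappa t$ for $t\ge1/2$, with some $\kappa<1$. So $T_0$ maps a sufficiently large closed ball $Z_0$ into itself.

The sets $Z_{n+1}=\overline{\operatorname{conv}}\,T_0(Z_n)$ are also invariant, and $\operatorname{diam}Z_{n+1}\le\omega_0(\operatorname{diam}Z_n)$. One of them therefore has diameter at most $1/2$. Let $\Pi$ be the nearest point projection onto it, and put $T=T_0\Pi$. Since $\Pi$ is nonexpansive, the first property shows that $T$ has modulus $\omega$. Moreover $\|x-Tx\|\ge\|\Pi x-T_0\Pi x\|\ge\rho_0$.

**Part (5).** Let $Q$ be the operator on $H$ given by part (3) or part (4). Treat $\hat x$ as one more query, so that there are at most $d/2$ queries. We answer them while building a linear isometry $V$ from a growing subspace $S\subset\mathbb R^d$ into $H$. Initially $S=\{0\}$.

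When $x$ is queried, extend $V$ isometrically to $S+\mathbb Rx$, and call this space $S$ again. If $Q(Vx)\notin V(S)$, adjoin to $S$ a unit vector orthogonal to it. Map that vector to the normalised component of $Q(Vx)$ orthogonal to $V(S)$. Then answer $V^{-1}Q(Vx)$. Each query uses at most two dimensions, so these extensions are always possible.

At the end, extend $V$ to all of $\mathbb R^d$ and set $Q_V=V^*QV$. This operator satisfies (i) and (iii) and agrees with all the answers. At every queried point,

$$\|(1-a)x+Q_V(x)\|=\|(1-a)Vx+Q(Vx)\|\ge\sigma .$$

This completes the proof. □

We now evaluate $\rho$ in the two main cases. We take $a=0$; for general $a$, replace $w(t)$ by $w(t/(1-a))$.

For $w(t)=Lt^p$ with $0<p<1$, formula (5) gives the exact bound

$$\rho=(1-p)\left(\frac{p^{\,p/(1-p)}}{2(1+p)}\right)^{1/2}L^{1/(1-p)} .$$

For example, $\rho=L^2/\sqrt{24}$ when $p=1/2$. For comparison, apply the unaveraged iteration (2) with $F=A=I$ and $Q=-T$, where $T$ is the map in (15). Its residuals obey $\operatorname{res}(z_{n+1})=L\operatorname{res}(z_n)^p$, so they tend to $L^{1/(1-p)}$ from every starting point. The ratio of this limit to $\rho$ is unbounded as $p\to1$.

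For $w(t)=\varepsilon+kt$ with $0<k<1$, we have $2c(\mu)=\varepsilon^2/(1-k^2\mu^2)$. The classical bound $\varepsilon/(1-k)$ is thus replaced by the exact bound

$$\rho=\frac\varepsilon2\left(\frac1k\log\frac{1+k}{1-k}\right)^{1/2}.$$

In general, $\rho=0$ if and only if $w(t)\le(1-a)t$ for all $t$. For any other concave modulus satisfying (iv), part (4) shows that no smallness of $\alpha$ guarantees a solution in infinite dimensions. So the extension proposed at the end of [1] cannot hold for such moduli as a convergence theorem.

The sharpness proved here concerns the level $\rho$. The remainder in (7) is of order $\log\log N/\log N$, and we do not claim that this rate is optimal.

Finally, we apply the extremal operator to two problems on the closed unit ball $\mathbb B$ of an infinite-dimensional real Hilbert space $H$. Let $\psi(k)$ be the supremum of $\inf_x\|x-Tx\|$ over all $k$-Lipschitz maps $T:\mathbb B\to\mathbb B$. Goebel [6] proved that

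$$\psi(k)\le\Big(1-\frac1k\Big)\sqrt{\frac k{k+1}}=1-\frac3{2k}+O(k^{-2}).$$

The second problem asks for the least Lipschitz constant of a retraction of $\mathbb B$ onto its sphere. The best published upper bound known to us is $28.99$, due to Baronti, Casini and Franchetti [2].

**COROLLARY.** *In every infinite-dimensional real Hilbert space, $\psi(k)\ge1-2/k$ for $k\ge2$. There is also a retraction of $\mathbb B$ onto the unit sphere with Lipschitz constant at most $\sqrt{66}<8.13$.*

PROOF: Construct $J$ as in part (3), with $\mathcal F$ in place of $\mathcal G$, and put $\Psi=J\Gamma$. By (13), $\Psi$ is a nonexpansive map of $H$ into the unit sphere. The $k$-Lipschitz map $Tx=\Psi(kx)$ satisfies (15) with $h(s)=1-e^{-k^2s}$.

For every $s>0$, the integrand in (16) is at least $h(s)-s/\mu^2$. For $s\le s_0$ this is (17). For $s>s_0$ it holds because the full sum is at least $1-s_0/\mu^2$. Maximising over $s$, we obtain for all $x\in H$ and $k\ge2$

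$$\|x-\Psi(kx)\|^2\ge\int_{1/k}^1\Big(1-\frac{1+2\log(k\mu)}{k^2\mu^2}\Big)d\mu=1-\frac4k+\frac{3+2\log k}{k^2}\ge\Big(1-\frac2k\Big)^2 .$$

This proves the first claim. Putting $x=y/k$ and letting $k\to\infty$ gives $\langle\Psi(y),y\rangle\le2$ for all $y\in H$.

For $x\in\mathbb B$, put $v=1-\|x\|^2$ and $W(x)=x-2v\,\Psi(5x)$. Then

$$\|W(x)\|^2\ge1-\tfrac{13}5v+4v^2>0,$$

so $W/\|W\|$ retracts $\mathbb B$ onto the sphere.

For unit vectors $y,y'$ we have $\|vy-v'y'\|^2=(v-v')^2+vv'\|y-y'\|^2$. Hence the local Lipschitz constant of $W$ at $x$ is at most $1+\sqrt P$, where $P=16(1-v)+100v^2$. Now

$$(1+\sqrt P)^2\le7+\tfrac76P\le66\big(1-\tfrac{13}5v+4v^2\big).$$

The second inequality holds because three times the difference of its two sides is $121-458.8v+442v^2\ge(11-21v)^2$. So the local Lipschitz constant of $W/\|W\|$ is at most $\sqrt{66}$ at every point. Since $\mathbb B$ is convex, the same bound holds globally. □
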